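# Learning a Random DFA from a Nearly Optimal Number of Uniform Strings with State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstructing a deterministic finite automaton (DFA) from passive data is hard in the worst case, which makes the random DFA a natural test of what such data can reveal. We consider the model of Angluin and Chen. The transitions of an $n$-state DFA over a fixed alphabet of $s\ge2$ letters are independent and uniform, and an example is a uniform string of length $t$ together with the state it reaches. We give a polynomial-time algorithm that needs no rank or spectral assumption. For a large absolute constant $C$, every $t\ge\log^C n$ and every start state, it uses $(n+n^{1+\eta_s+o(1)}/t)\log^C n$ examples, where $\eta_s\in(0,1)$ is explicit. With high probability it recovers the recurrent part of the DFA exactly, up to isomorphism and the merging of states with identical transitions. This number of examples is optimal up to a factor $n^{o(1)}$ among algorithms that work for every start state. For $t\ge n$, a total of $n\log^C n$ examples suffices, although some recurrent states then never occur as a label.

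**Keywords:** Deterministic finite automaton · Random DFA · Sample complexity · Coalescing walks · Statistical queries

## 1 Introduction

Inferring a DFA from examples is among the oldest problems of learning theory. Membership and equivalence queries make it tractable [2]. From random examples it is cryptographically hard [12], and it stays hard on uniform strings if suitable local pseudorandom generators exist [7]. Even when the final state is revealed, statistical queries cannot efficiently learn all automata over polynomially large alphabets [9].

These results direct attention to typical automata, as proposed by Trakhtenbrot and Barzdin [15]. Freund et al. [8] learn arbitrary graphs with random outputs when an output is seen at every step of a walk. Angluin and Chen [3] study random transitions when only the last state of each walk is seen. They solve a linear system whose rows are state distributions conditioned on suffixes of length $\Theta(\log n)$. Their guarantee assumes that the system has full rank, and it depends on the norm of a pseudoinverse. The system has $\Omega(n^2)$ entries to estimate.

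Cheng [5] recently proved that binary random DFAs are learnable in polynomial time, even from accept/reject labels. The polynomial is very large: the degree reported for the baseline version of that algorithm is 573722. In contrast, a DFA is described by $O(n\log n)$ bits, and an example with state information can carry $\log n$ bits. We ask whether an efficient algorithm can come close to the resulting limit of about $n$ examples.

We show that it can. Fix the alphabet, and let $\phi_{\min}=n^{-1-\eta_s+o(1)}$ be the least positive stationary probability. For strings of length $t\ge\log^C n$, our algorithm uses

$$\Big(n+\frac1{t\,\phi_{\min}}\Big)\log^C n$$

examples. With high probability it recovers the recurrent part, up to isomorphism and the merging of states with identical transitions (Theorem 3). Both terms are necessary, up to a factor $n^{o(1)}$, for any algorithm that works for every start state (Theorem 4).

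There are two obstacles at this sample size. First, a typical state labels only polylogarithmically many examples. We can therefore condition only on suffixes of length $O(\log\log n)$, and the linear system is far from full rank. We show that its centered columns are nearly orthogonal, so that correlations identify the transitions of all frequent states.

Second, a rare state may label no example at all. We recover such states from the interior of the strings. The known transitions are run from all states at once, and these simulated walks gather into groups. When a large group reaches a missing transition, there is a detectable chance that the true walk is in that group, and the final label then carries information about the target. Each recovered transition lets the simulation run longer, which produces larger groups and exposes rarer transitions.

Several ingredients come from earlier work. Cheng [5] compares second moments at consecutive suffix lengths of order $\log n$, and our correlation matrix is such a difference at length $O(\log\log n)$. Our density and meeting estimates for two walks follow the exposure argument that Cheng gives for two letters; related arguments appear in [4,14]. Decoding by correlation is standard in sparse recovery [16], and identifying states by short continuations goes back to [15]. The near-orthogonality at short lengths and the recovery of unobserved states are the new steps.

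## 2 Preliminaries

A DFA has a set $Q$ of $n$ states, an alphabet $\Sigma$ of $s$ letters and a start state $q_0$. Accepting states play no role here. We write $q\cdot y$ for the state reached from $q$ on the string $y$. In a *random DFA* $A$, the $sn$ states $q\cdot\sigma$ are independent and uniform in $Q$. Throughout, $s\ge2$ is fixed, $n$ is large, and "whp" means with probability $1-o(1)$.

Let $P$ be the transition matrix of the walk that reads uniform letters. Two walks are *coupled* if they read the same letters; once they meet, they stay together. The *fibers* of a string $y$ are the sets $\{u:u\cdot y=v\}$, and its *image* is $\{u\cdot y:u\in Q\}$. We use three known facts.

**Lemma 1.** Let $\lambda_s>0.79$ be the positive solution of $1-\lambda=\exp(-s\lambda)$, and put $\eta_s=\ln s/(s\lambda_s-\ln s)$. The following hold whp.

- (a) [10] There is a unique recurrent class, and it has $(\lambda_s+o(1))n$ states.
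- (b) [1] The least positive entry of the stationary distribution $\phi$ is $\phi_{\min}=n^{-1-\eta_s+o(1)}$.
- (c) [4] For $j=\lceil2\log_s n\rceil$, we have $\max_u\|P^j(u,\cdot)-\phi\|_1=o(1)$.

Part (c) is Theorem 1 of [4], applied conditionally on which letters share a target at each state. We have $\eta_2\approx0.77$, and $\eta_s<1$ for all $s$ because $0.79s>2\ln s$.

Fix the parameters

$$L=\lceil\ln n\rceil,\qquad \tau=L^3,\qquad \Lambda=L^{20},\qquad h=\lceil3\log_s\Lambda\rceil .$$

Lemma 1 and submultiplicativity give

$$\phi_{\min}>s/n^2,\qquad \|P^j(u,\cdot)-\phi\|_1\le n^{-20}\quad\text{for all }u\text{ and all }j\ge\tau. \tag{1}$$

Two different states are *twins* if they have the same successor under every letter. The *core* $B$ of $A$ is the recurrent class with twins identified. For $s\ge3$ there are whp no twins. For $s=2$ the expected number of twin pairs is below $1/2$.

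The learner knows $n$ and $s$. It receives $m$ independent examples $(x,q_0\cdot x)$, with $x$ uniform in $\Sigma^t$, and must output an automaton isomorphic to $B$. In the statistical query model [11], it instead receives the probabilities of efficiently testable events about an example, up to an additive *tolerance*.

We use the Chernoff bound in the following form. If $m$ independent trials have success probability $p\le\bar p$, and $0<\varepsilon\le1$, then their success frequency is within $\varepsilon\bar p$ of $p$ except with probability $2\exp(-\varepsilon^2m\bar p/3)$.

## 3 Coupled Random Walks on a Random DFA

This section shows that coupled walks meet at a rate close to $1/n$ and are well spread until they do. It then shows that different states of the core can be told apart. Call a string *narrow* if all its fibers have size at most $\Lambda$. In the statements below, $y$ is a uniform string of the indicated length.

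**Theorem 1.** Whp $A$ has the following properties. So does $B$, with its own $P$ and $\phi$ and the same $n$.

- (a) For all $v$ and $j\ge0$, we have $\sum_uP^j(u,v)\le\Lambda$ and $\phi(v)\le\Lambda/n$.
- (b) Every string of length at most $\log_s n$ is narrow. So are all but an $n^{-20}$ fraction of the strings of each length at most $2\tau$.
- (c) If $u\ne v$, $u'\ne v'$ and $|y|\ge\tau$, then $\Pr[u\cdot y=u',\ v\cdot y=v']\le\Lambda/n^2$.
- (d) If $|y|\ge\tau$, then $\sum_u\Pr[u\cdot y=r\cdot y]\le2\Lambda^2|y|$ for every $r$.
- (e) If $1\le|y|\le n$, the image of $y$ has expected size at most $\Lambda^2n/|y|$. If $|y|\ge n^2-1$, the image is a single state with probability at least $1-n^{-20}$.

We first describe the local structure of the graph. Call a set of transitions *sparse* if every set of $j\le\sqrt L$ states spans at most $j$ of them.

**Lemma 2.** Whp $A$ is sparse. For a sparse set of transitions and $\rho=O(\log\log n)$, the following hold.

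- (i) Suppose every vertex of a subgraph is within distance $\rho$ of one of two given vertices, measured inside the subgraph and ignoring directions. Then each component has at most one cycle. In particular, the subgraph has no more edges than vertices.
- (ii) At most two strings of any given length at most $\rho$ lead from one given state to another.
- (iii) No state has two twins.

*Proof.* Sparsity fails with probability at most
$$\sum_{j\le\sqrt L}n^j(sj)^{j+1}(j/n)^{j+1}=o(1).$$

For (i), each component has a spanning tree of depth $O(\rho)$. Two further edges, together with the tree paths from their endpoints to the root, would violate sparsity.

For (ii), apply (i) to the union of the walks. A directed walk crosses each bridge at most once. It is therefore determined by its endpoints, its length and its direction around the cycle.

For (iii), three mutual twins would give $3s$ transitions on at most $3+s$ states. ∎

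Several proofs reveal each transition only when it is first used. A state is *discovered* if it was specified in advance or has been visited. It is *fresh* if none of its outgoing transitions has been revealed. A newly revealed transition is a *return* if its target was already discovered. In the experiments for Theorem 1 and Lemmas 3 and 4, at most $\tau^2$ states are discovered. Each new transition is then a return with conditional probability at most $\tau^2/n$.

*Proof of Theorem 1(a) and (b) for $A$.* Fix $v$ and $j\le2\tau$. Run $L^2$ walks one after another, from independent uniform states, on prescribed strings of length $j$. A walk can end at $v$ only if it starts at a discovered state or makes a return. This has conditional probability at most $3\tau^3/n$.

Let $Z$ be either $\frac1n\sum_uP^j(u,v)$ or the fraction of states that one fixed string sends to $v$. In both cases $\mathbb E Z^{L^2}\le(3\tau^3/n)^{L^2}$, so

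$$\Pr[Z>9\tau^3/n]\le3^{-L^2}=n^{-\omega(1)}. \tag{2}$$

Union bounds and Markov's inequality give (b), and give the first bound of (a) for $j\le2\tau$. The rest of (a) follows from (1). ∎

Call two coupled walks *settled* if they have met or occupy two different fresh states. A settled pair stays settled until a return occurs.

**Lemma 3.** Given the transitions revealed so far, run two coupled walks for $\tau-1$ steps. Outside an event of conditional probability $n^{-5}$, the following hold whenever the revealed transitions are sparse at the end.

- If there was no return, the pair ends settled.
- If there was exactly one return, the walks have met or one of them ends at a fresh state.

*Proof.* Put $\rho=\lceil\log_s(8\tau^2)\rceil$, and consider a block of $\rho+1$ steps that begins with a sparse revealed part. By Lemma 2(ii), at most $2\tau^2$ strings of length $\rho$ keep a given walk on the old transitions. So both walks leave the old transitions within $\rho$ steps with probability at least $1/2$.

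If no return occurs, the new transitions form a forest, and both walks stay in it. After $\rho$ steps, either the pair is settled or one walk is following the other's path. In the second case the leader's state is fresh and the follower's state has exactly one revealed transition. The next letter avoids that transition with probability at least $1/2$. Thus, with probability at least $1/4$, the block contains a return or ends settled.

Split the $\tau-1$ steps into two halves, each containing at least $L^2$ blocks. Outside an event of probability $n^{-5}$, a half with no return ends settled. This proves the lemma unless the single return is in the second half.

In that case the pair is settled at the midpoint, and one of the two walks makes no return afterwards. Until they meet, this walk moves to a newly discovered state at every step. That state is fresh. ∎

*Proof of the rest of Theorem 1.* Put $\beta=2\tau^3$. In $\tau$ coupled steps, at least one return occurs with probability at most $\beta/n$, and at least two with probability at most $\beta^2/n^2$.

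For (c), let $Z$ be the probability in question for $|y|=\tau$. Run $L$ trials from $(u,v)$ on independent strings. A step from a fresh state reaches a prescribed state with probability $1/n$. By Lemma 3, each trial ends at $(u',v')$ with a sparse revealed part with conditional probability at most

$$\frac1{n^2}+\frac\beta{n^2}+\frac{\beta^2}{n^2}+n^{-5}\le\frac{2\beta^2}{n^2}.$$

Hence $\mathbb E[Z^L\mathbf 1\{A\text{ sparse}\}]\le(2\beta^2/n^2)^L$. Markov's inequality and a union bound over $n^4$ choices give $Z=O(L^{18}/n^2)$ for all of them. For longer strings, condition on the positions $\tau$ steps before the end.

We have proved (a)–(c) for $A$ with $O(L^{18})$ in place of $\Lambda$. Passing to $B$ loses at most a factor $4$, by Lemma 2(iii).

For (d), one letter merges at most $n\Lambda$ ordered pairs of states, by (b). So (c) gives, in either automaton,

$$\Pr[\text{two given coupled walks first meet at step }j]\le\Lambda^2/n\qquad(j>\tau). \tag{3}$$

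Meetings within the first $\tau$ steps contribute at most $\Lambda+1$ to the sum in (d), again by (b). Summing (3) proves (d).

It suffices to prove (e) for $A$. For $u\ne v$, let $Z$ be the fraction of strings of length $\tau$ whose trajectories from $u$ and $v$ end at the same state and have no other repeated state. Then $\mathbb EZ\ge(1-\beta/n)/n$.

After one such trial the revealed part is a tree. It stays sparse during a second trial that has at most one return. Lemma 3 therefore gives
$$\mathbb EZ^2\le(1/n+2\beta^2/n^2)\,\mathbb EZ .$$
By Chebyshev's inequality, $\Pr[Z<1/(2n)]=O(\beta^2/n)$. So whp at most $n^{3/2}$ pairs have $Z<1/(2n)$.

By (c), two coupled walks occupy such a pair after $\tau$ steps with probability $o(1)$. Consequently every pair meets within $2\tau$ steps with probability at least $1/(4n)$. Iterating this bound and summing over pairs proves the second claim of (e).

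Now apply a uniform string of length $2\tau$ to a set of $N$ states. If the string is narrow, the number of ordered pairs it merges is at most $\Lambda$ times the loss in size. For $N\ge2$, the expected loss is therefore at least
$$\frac1\Lambda\Big(\frac{N(N-1)}{4n}-n^{-18}\Big)\ge\frac{(N-1)^2}{5n\Lambda}.$$
Let $a_i+1$ be the expected image size after $i$ such strings. Jensen's inequality gives $a_{i+1}\le a_i-a_i^2/(5n\Lambda)$, whence $a_i\le5n\Lambda/i$. This proves the first claim of (e) for $|y|\ge2\tau$, and the claim is trivial for shorter strings. ∎

We now turn to telling states apart. Put $\theta=\Lambda^{-30}/n$. A state of $A$ is *heavy* if its stationary probability is at least $\theta$. It is *good* if the walk of $\tau$ steps from it visits only heavy states with probability at least $1-\Lambda^{-5}$. By stationarity and Markov's inequality,

$$\phi(\text{states that are not good})\le\Lambda^5(\tau+1)n\theta\le\Lambda^{-24}/2. \tag{4}$$

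A state of $B$ is good if it contains a good state of $A$.

**Theorem 2.** Whp the following hold for all states $u\ne v$ of $B$.

- (a) If $|y|\le n/\Lambda^3$, then $\Pr[u\cdot y\ne v\cdot y]\ge\Lambda^{-4}$.
- (b) There is a string $z$ of length at most $2h$ such that $u\cdot z$ is good and $u\cdot z\ne v\cdot z$.

The proof uses three lemmas about $A$. Call two different states *close* if the coupled walks from them meet within $\tau$ steps with probability at least $3/4$. Twins are close.

**Lemma 4.** Whp at most $\Lambda$ states belong to close pairs.

*Proof.* Run two trials of length $\tau$ from $(u,v)$. If the pair is close, then with probability at least $9/16-1/2=1/16$ both trials meet and their first letters differ.

This event requires two returns. Otherwise the revealed graph is connected and has fewer edges than vertices, so it is a tree. In each trial, follow the trajectory from $u$ to the first meeting and then the other trajectory backwards to $v$. This walk does not backtrack, so it is the unique path from $u$ to $v$. Its first edge determines the first letter, a contradiction.

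Two returns have probability at most $(4\tau^3/n)^2$. The expected number of close pairs is therefore $O(L^{18})$, and Markov's inequality finishes the proof. ∎

**Lemma 5.** Let $A$ be sparse, and let $u\ne v$ be states that are not twins. There is a string $z$ with $|z|\le h$ such that $u\cdot zy\ne v\cdot zy$ for all $y\in\Sigma^h$.

*Proof.* Consider a subgraph in which every vertex is reachable from $u$ or $v$ within $2h$ steps. All vertices other than $u,v$ have an incoming edge. By Lemma 2(i), at most two vertices have more than one. Call these its *junctions*.

Let $Y_i$ consist of the states $u\cdot z$ and $v\cdot z$ for which $|z|\le i$ and $u\cdot z\ne v\cdot z$. Each transition out of $Y_i$ ends in $Y_{i+1}$ or at a state where a pair first meets. Such a state is a junction of the subgraph formed by these transitions. Lemma 2(i) thus gives $s|Y_i|\le|Y_{i+1}|+2$ for $i<h$.

At most $s-1$ letters merge $u$ and $v$, so the same count gives $|Y_1|\ge s+1\ge3$. It follows that $|Y_h|\ge2^{h-1}$.

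Now take the subgraph of all walks of length at most $2h$ from $u$ or $v$. By Lemma 2(ii), at most $8(2h+1)^2<2^{h-1}$ states lie on those walks that end at a junction. So some state of $Y_h$ reaches no junction within $h$ steps. The string $z$ that placed it in $Y_h$ has the required property. ∎

**Lemma 6.** Whp, from every state, more than $2\Lambda$ strings of length $h$ lead to good states.

*Proof.* Fix $u$, and let $U$ be the set of states at distance exactly $h-1$ from $u$. Then $|U|\le\Lambda^3$. If $A$ is sparse, Lemma 2(i) shows that the balls around $u$ grow by a factor at least $s$ at each of these steps, so $|U|\ge s^{h-2}$.

Reveal every transition except those out of $U$. The remaining transitions are still independent and uniform. Kill any walk that needs one of them, and let $\psi$ be the resulting sub-probability distribution after $\tau$ steps from a uniform state. Let $R$ be the set of states from which the walk survives $\tau$ steps inside $\{\psi\ge2\theta\}$ with probability at least $1-\Lambda^{-5}$. This set depends only on the revealed transitions.

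Suppose that $A$ satisfies (1) and Theorem 1(a). Then $\psi\le\phi+n^{-20}$, so every state of $R$ is good. Moreover,
$$\|\phi-\psi\|_1\le\tau|U|\Lambda/n+n^{-20}.$$
The set $U\cup\{\psi<2\theta\}$ therefore has stationary mass at most $3\Lambda^{-30}$. As in (4), we get $\phi(R)\ge1/2$, and so $|R|\ge n/(2\Lambda)$.

Condition on any revealed part with $|U|\ge s^{h-2}$ and $|R|\ge n/(2\Lambda)$. The number of transitions from $U$ into $R$ is binomial with mean at least $\Lambda^2/(2s)$. It exceeds $2\Lambda$ except with probability $n^{-\omega(1)}$. These transitions complete different strings of length $h$, and a union bound over $u$ finishes the proof. ∎

*Proof of Theorem 2.* Represent $u$ and $v$ by states of $A$, and take $z$ from Lemma 5. By Lemmas 2(ii) and 4, at most $2\Lambda$ strings $y\in\Sigma^h$ lead from $u\cdot z$ to a member of a close pair. By Lemma 6, some other $y$ leads to a good state. That state has no twin and differs from $v\cdot zy$, which proves (b).

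For (a), with probability at least $s^{-h}/2$ the walks read $z$, then $h$ further letters, and arrive at different states that are not close. By (3), they then stay apart for another $\tau+n/\Lambda^3$ steps with probability at least $1/4-1/\Lambda\ge1/5$. Finally, $s^{-h}/10\ge\Lambda^{-4}$, and walks that meet in $B$ meet in $A$ at most one step later. ∎

## 4 Reconstructing a Random DFA from Few Examples

**Theorem 3.** There are an absolute constant $C$ and an algorithm with the following property for each fixed $s\ge2$. Whp over the transitions of $A$, for every start state, every $t\ge\log^C n$ and every

$$m\ge\Big(n+\frac1{t\,\phi_{\min}}\Big)\log^C n,$$

the algorithm outputs an automaton isomorphic to the core with probability $1-o(1)$ over its $m$ examples. Apart from reading the input, it runs in time $O(mn^2\log^C n)$.

We discard all examples beyond the first $n^3$. Half of the remaining ones are used in Section 4.1 and half in Section 4.2. The algorithm reads only suffixes of length at most $t/2$. By (1), at a total cost of $o(1)$ in probability, we may assume that the state preceding such a suffix has distribution exactly $\phi$.

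### 4.1 Learning the Frequent States

As in [3], let $p_y$ be the distribution obtained by starting from $\phi$ and reading $y$. Let $k$ be the least integer with $D=s^{k+1}\ge\Lambda^{276}$, so that $k=O(\log\log n)$. With $a\in\Sigma$ and $y\in\Sigma^k$ uniform, define

$$G(q,r)=\mathbb E\big[(p_{ay}(q)-p_y(q))\,(p_{ay}(r)-p_y(r))\big].$$

This matrix has polylogarithmic rank. Nevertheless, it is close to diagonal entry by entry.

**Lemma 7.** Whp, for all $q\ne r$,

$$|G(q,r)|\le\frac{\Lambda^{-64}}{n^2},\qquad G(q,q)\ge\frac{\phi(q)^2}{2\Lambda}-\frac{\Lambda^{-64}}{n^2}.$$

*Proof.* Generate $A$ in two steps. First give each state $s$ outgoing edges with independent uniform targets. Then, independently at each state, assign the letters to these edges by a uniform bijection. The distribution $\phi$, sparsity and Theorem 1(a) depend only on the first step.

Call a labeling *regular* if every string of length $k+1$ is narrow. By (2), we may fix a graph with the above properties for which the labeling is irregular with probability at most $n^{-20}$.

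Fix $q$ and $r$, possibly equal. In this proof a *path* is a directed walk $\pi$ with $k+1$ edges. Write $u_\pi$ for its first state, $a_\pi$ for its first letter and $y_\pi$ for its other letters. Stationarity gives $p_y=\mathbb E_a\,p_{ay}$. Expanding the definition of $G$, we obtain

$$D\,G(q,r)=\sum_{\pi\to q,\ \pi'\to r}\phi(u_\pi)\phi(u_{\pi'})\,\mathbf 1\{y_\pi=y_{\pi'}\}\Big(\mathbf 1\{a_\pi=a_{\pi'}\}-\frac1s\Big). \tag{5}$$

At most $D\Lambda$ paths end at $q$, and $\sum_{\pi\to q}\phi(u_\pi)=D\phi(q)$. By Cauchy–Schwarz, when $q=r$ the terms with $\pi=\pi'$ sum to at least $D\phi(q)^2/(2\Lambda)$.

Let $Z$ be the sum of the terms with $\pi\ne\pi'$. It suffices to prove that $|Z|\le\Lambda^5D^{3/4}/n^2$ except with probability $O(n^{-4})$.

*The mean.* Let $N(v)$ count the paths through $v$ that end at $q$ or $r$. Then $\sum_vN(v)=O(kD\Lambda)$. Condition on the labels at the states of $U=\{v:N(v)>\sqrt D\}$.

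By Lemma 2(i), the union of the paths has at most two cycles. Every state in it other than $q,r$ has an outgoing edge in it, so at most two states have more than one. Let $U'$ consist of $U$, those states, and the states on its directed cycles of length at most $2k+2$. Then $|U'|=O(k\Lambda\sqrt D)$.

Consider a term of $Z$ with $u_\pi,u_{\pi'}\notin U'$. If $u_\pi=u_{\pi'}$, the two paths share their first edge. Since they are different paths, $y_\pi\ne y_{\pi'}$, and the term vanishes.

Otherwise one of the two first states occurs nowhere else on either path. Indeed, if both recurred, one would lie on a directed cycle of length at most $2k+2$. The letter leaving that state is uniform and independent of the rest of the term, so the term has conditional mean zero.

Under a regular labeling, at most $s\Lambda$ paths with a given endpoint share a value of $y_\pi$. By Lemma 2(ii), at most $4|U'|s\Lambda$ of the remaining terms are then nonzero. Their sum has absolute value at most $\Lambda^5\sqrt D/n^2$.

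Except with probability $n^{-10}$ over the labels on $U$, the conditional probability of an irregular labeling is at most $n^{-10}$. All sums considered here are bounded by $1$. So the conditional mean of $Z$ has absolute value at most $\Lambda^5\sqrt D/n^2+O(n^{-10})$.

*Concentration.* Put $c_v=4s\Lambda^3N(v)/n^2$. For two regular labelings, the values of $Z$ differ by at most the sum of $c_v$ over the states where the labelings differ. This holds because a term can change only if one of its paths visits such a state.

Extend $Z$ from the regular labelings to all labelings by
$$\tilde Z(\alpha)=\min_{\alpha'\text{ regular}}\Big(Z(\alpha')+\sum_{v:\ \alpha_v\ne\alpha'_v}c_v\Big),$$
as in [6]. Then $\tilde Z$ has bounded differences $c_v$, and its conditional mean is within $O(n^{-10})$ of that of $Z$.

McDiarmid's inequality [13] bounds the probability of a deviation $\delta$ from this mean by $2\exp(-2\delta^2/\sum_{v\notin U}c_v^2)$. We have $\sum_{v\notin U}N(v)^2=O(k\Lambda D^{3/2})$. Taking $\delta=\Lambda^4D^{3/4}/n^2$ gives the required bound on $|Z|$. A union bound over $q,r$ completes the proof. ∎

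The algorithm estimates the correlations

$$\Gamma(q,\sigma,q')=\mathbb E\big[(p_{ay}(q)-p_y(q))\,p_{ay\sigma}(q')\big]=\sum_{r:\ r\cdot\sigma=q'}G(q,r).$$

The sum has at most $\Lambda$ terms. Suppose that $\phi(q)\ge\theta/4$. By Lemma 7, $\Gamma(q,\sigma,q')\ge\Lambda^{-62}/n^2$ when $q'=q\cdot\sigma$, and $|\Gamma(q,\sigma,q')|\le\Lambda^{-63}/n^2$ otherwise.

For $|y|\le k+2$ we have $p_y(q)\le\Lambda^2/n$, and
$$p_y(q)=s^{|y|}\Pr[x\text{ ends in }y\text{ and has label }q].$$
Each of these events has probability at most $\Lambda/n$. So $n\Lambda^{688}$ examples whp estimate all their probabilities within $\Lambda^{-343}/n$. This gives every $p_y(q)$ within $\Lambda^{-66}/n$, and every $\Gamma$ within $O(\Lambda^{-64}/n^2)$.

Let $H$ be the set of states whose observed frequency is at least $\theta/2$. It contains every heavy state, and all its states have $\phi\ge\theta/4$. Maximizing the estimate of $\Gamma(q,\sigma,\cdot)$ therefore gives **every transition out of $H$ correctly**. We call this the *initial table*.

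### 4.2 Learning the Rare States

Call a state *safe* if the walk of $\tau$ steps from it stays in $H$ with probability at least $1-\Lambda^{-5}$. The learner computes the safe states from the initial table and merges the twins among them. A state of $B$ is safe if it contains a safe state. Every good state is safe.

The *signature* of a state $u$ of $B$ is the set of pairs $(z,u\cdot z)$ for which $|z|\le2h$ and $u\cdot z$ is safe. By Theorem 2(b), signatures are nonempty and different states have different signatures.

The learner maintains a partial automaton $K$ that is a copy of part of $B$. Initially $K$ consists of the safe states and the transitions between them given by the initial table. Each state added later is stored with its signature.

The *mass* of a transition $(q,\sigma)$ of $B$ is $\phi(q)/s$. By (4), the transitions missing from $K$ initially have total mass at most $\Lambda^{-24}$.

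The algorithm proceeds in rounds. Each round uses $m'=\lfloor m/(2\Lambda^2)\rfloor$ new examples and an upper bound $\mu\in[n^{-2},\Lambda^{-24}]$ on the missing mass. For $C$ large enough,

$$t\ge\Lambda^{24},\qquad m'\ge\Lambda^{42}\Big(n+\frac1{t\,\phi_{\min}}\Big). \tag{6}$$

Put

$$\ell=\Big\lfloor\tfrac14\min(1/\mu,\ n,\ t)\Big\rfloor,\qquad b=\lfloor\ell/\Lambda^{20}\rfloor,\qquad T=\ell+b+2h+\tau .$$

Then $b\ge\Lambda^3$ and $T\le t/2$. Only the last $T$ letters of each example are used. Let $X_0,\dots,X_T$ be the true states of $B$ along them.

A missing transition $e=(q,\sigma)$ is *open* if $q$ belongs to $K$. Let $n\psi(q)$ be the expected number of states from which a uniform string of length $\tau$ leads to $q$ inside $K$. The learner computes the weight

$$w(e)=\frac{\psi(q)}s+\frac{\Lambda^{20}}{b\,m'} .$$

A round has three steps.

1. **Alarms.** For each example, place one particle on every state of $K$ at time $0$. The particles follow the letters, and they die on missing transitions. An open transition $e=(q,\sigma)$ raises an *alarm* at time $j\in[\ell,\ell+b)$ if at least $\ell/\Lambda^4$ particles are at $q$ and the next letter is $\sigma$. Let $j_e$ be the time of its first alarm, if there is one.

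2. **Votes.** Let $|z|\le2h$ and let $r$ be safe. Suppose that the letters after time $j_e$ begin with $\sigma z$. Run the remaining letters from $r$. Use the initial table for the first $\tau$ letters, and abort unless they lead to a safe state. Use $K$ for the rest, and abort on a missing transition. The example *votes* for $(e,z,r)$ if the run finishes and the example's label is a safe state belonging to the state of $K$ reached.

3. **Update.** Let $\hat S(e,z,r)$ be $s^{|z|}$ times the fraction of examples that vote for $(e,z,r)$. Let $\hat S(e)$ be its maximum over $z,r$. If $\hat S(e)\ge b\,w(e)/\Lambda$, take
$$\big\{(z,r):\ \hat S(e,z,r)\ge(1-\Lambda^{-4}/2)\,\hat S(e)\big\}$$
as the signature of the target of $e$. If it pairs the empty string with a safe state, direct $e$ to that state. Otherwise direct $e$ to the stored state with this signature, creating that state if necessary.

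In step 2 the number of remaining letters lies between $\tau$ and $2b$. An alarm is *false* if the true walk is not at $q$. False alarms may be far more common than true ones, but they leave the true walk well spread.

**Lemma 8.** For every open $e=(q,\sigma)$ and every $u\ne q$,

$$\sum_j\Pr[e\text{ raises an alarm at time }j,\ X_j=u]\le\Lambda^{-14}w(e).$$

*Proof.* Let $W_j$ count the particles at $q$ at time $j$. If one is there while $X_j=u$, it has never met the true walk. By Theorem 1(c), the two occupy any given pair of different states at time $j-\tau$ with probability at most $\Lambda/n^2$.

The next $\tau$ letters form an independent string $y$. Let $N_q(y)$ count the states that $y$ sends to $q$ inside $K$, and let $N_u(y)$ count those it sends to $u$ in $B$. There are at most $n$ particles, so Theorem 1(b) gives

$$\mathbb E[W_j\mathbf 1\{X_j=u\}]\le\frac\Lambda n\,\mathbb E[N_q(y)N_u(y)]\le\Lambda^2\psi(q)+\Lambda n^{-19}.$$

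An alarm requires $W_j\ge\ell/\Lambda^4$ and the letter $\sigma$. Since $bm'\le n^4$, Markov's inequality bounds each summand by $\Lambda^6w(e)/\ell$. There are $b\le\ell/\Lambda^{20}$ summands. ∎

Let $S(e)$ be the probability that $j_e$ exists and $X_{j_e}=q$.

**Lemma 9.** Except with probability $n^{-\omega(1)}$, every transition added in a round is correct, and every open $e$ with $S(e)\ge2b\,w(e)/\Lambda$ is added.

*Proof.* Write $S=S(e)$ and $w=w(e)$. Let $V$ be $s^{|z|}$ times the probability of a vote for $(e,z,r)$. Given $j_e$ and $X_{j_e}$, the letters after $\sigma$ are independent and uniform.

First consider $X_{j_e}=u\ne q$. A vote requires the coupled walks from $r$ and $u\cdot\sigma z$ to meet within $2b$ steps. The string $\sigma z$ is narrow. By Lemma 8 and Theorem 1(d), these cases contribute to $V$ at most
$$\Lambda^{-14}w\cdot\Lambda\cdot4\Lambda^2b\le\Lambda^{-10}bw .$$

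Now consider $X_{j_e}=q$. If $r\ne q\cdot\sigma z$, Theorem 2(a) bounds the contribution by $(1-\Lambda^{-4})S$.

If $r=q\cdot\sigma z$, the vote fails only if the run aborts or the label is not safe. By the definition of safety, (1) and (4), this has probability at most
$$\Lambda^{-5}+\Lambda^{-24}+2b\mu+n^{-20}\le2\Lambda^{-5}.$$
So the contribution lies between $(1-2\Lambda^{-5})S$ and $S$.

In all cases $V\le S+bw$. We have $s^{|z|}\le\Lambda^7$ and $m'bw\ge\Lambda^{20}$. By the Chernoff bound, except with probability $n^{-\omega(1)}$, all triples satisfy $|\hat S(e,z,r)-V|\le\Lambda^{-6}(S+bw)$. With $\delta=3\Lambda^{-5}S+2\Lambda^{-6}bw$, we conclude that

$$|\hat S(e,z,r)-S|\le\delta\quad\text{if }r=q\cdot\sigma z,\qquad\qquad \hat S(e,z,r)\le(1-\Lambda^{-4})S+\delta\quad\text{otherwise.}$$

Signatures are nonempty, so $|\hat S(e)-S|\le\delta$. In particular, $S\ge2bw/\Lambda$ implies that $e$ is added.

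Conversely, if $e$ is added, then $S\ge bw/(2\Lambda)$ and hence $\delta\le7\Lambda^{-5}S$. The threshold in step 3 then selects exactly the signature of $q\cdot\sigma$. ∎

**Lemma 10.** Suppose that the missing mass is at least $\mu/2$. Then the open transitions with $S(e)\ge2b\,w(e)/\Lambda$ have total mass at least $\mu/\Lambda$.

*Proof.* We first bound the total weight. By (1), $\psi(q)\le\phi(q)+n^{-20}$, so the first terms of the weights sum to at most $2\mu$. The number of missing transitions is at most $s\min(n,\mu/\phi_{\min})$. Also $b\ge\Lambda^{-21}\min(1/\mu,n,t)$ and $n\phi_{\min}\ge1/n$. Together with (6), these show that the second terms sum to at most $\mu$. Thus

$$\sum_{e\text{ open}}w(e)\le3\mu. \tag{7}$$

Let $E$ be the event that the true walk uses only transitions of $K$ up to time $\ell$, and that at least $\ell/\Lambda^4$ particles are at $X_\ell$ at that time. The first condition fails with probability at most $\ell\mu\le1/4$.

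For any string, the number of surviving particles in smaller groups is at most $\ell/\Lambda^4$ times the size of the string's image. The state $X_0$ is independent of the string. By Theorem 1(a) and (e), the particle from $X_0$ survives in such a group with probability at most
$$\frac\Lambda n\cdot\frac\ell{\Lambda^4}\cdot\frac{\Lambda^2n}\ell=\frac1\Lambda .$$
Hence $\Pr[E]\ge1/2$.

Split the next $b$ steps into blocks of $\tau+1$. By (1), the last step of each block uses a missing transition with conditional probability at least $\mu/3$. Since $b\mu\le1$, the probability that $E$ holds and the true walk uses a missing transition during these $b$ steps is at least
$$b\mu/(16\tau)\ge10b\mu/\Lambda .$$

Let $e=(q,\sigma)$ be the first such transition. The group of particles has followed the true walk, so $e$ is open and raises an alarm. Thus $X_{j_e}=q$, unless $e$ raised a false alarm earlier.

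By Lemma 8 and Theorem 1(a) and (b), a false alarm of $e$ followed by a visit to $q$ within $b$ steps has probability at most
$$\Lambda^{-14}w(e)\sum_{i<b}\sum_uP^i(u\cdot\sigma,q)\le\Lambda^{-12}b\,w(e).$$
Summing with (7), we obtain $\sum_eS(e)\ge9b\mu/\Lambda$.

By (7) again, the transitions with $S(e)<2b\,w(e)/\Lambda$ contribute at most $6b\mu/\Lambda$ to this sum. Finally, $S(e)$ is at most $b$ times the mass of $e$, which proves the lemma. ∎

*Proof of Theorem 3.* Compute the initial table and start with $\mu=\Lambda^{-24}$. After each round, replace $\mu$ by $(1-1/\Lambda)\mu$.

This remains an upper bound on the missing mass. Either the mass was already below $\mu/2$, or Lemmas 9 and 10 show that it fell by at least $\mu/\Lambda$. After at most $\Lambda^2$ rounds we have $\mu<n^{-2}$. By (1), every transition of $B$ has larger mass than this, so $K$ is all of $B$.

For each example, the particles take $O(nT)=O(n^2)$ steps. The outcomes of all runs in $K$, from every state and time, are found by one backward pass of the same cost. The first $\tau$ steps of the runs and the counting of votes add a polylogarithmic factor. This gives the stated running time. ∎

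For long strings, the result also gives statistical query learning and prediction of the labels themselves.

**Corollary 1.** Whp the following hold for every start state.

- (a) If $t\ge n$, the core can be recovered from $n\log^Cn$ examples, or from polynomially many statistical queries of tolerance $1/(n\log^Cn)$.
- (b) Suppose that $t\ge n^2$ and the core has been recovered. Then $m\le n^3$ further examples give a predictor of $q_0\cdot x$ with expected error $O(n/m)$. If $m\ge\log^2n/\phi_{\min}$, they whp give the entire recurrent class, with its original state names and with twins kept apart.

*Proof.* For $t\ge n$ we have $1/(t\phi_{\min})\le n$. The algorithm uses its data only through frequencies of efficiently testable events. The proofs need only additive accuracy $\Lambda^{-343}/n$ in Section 4.1 and $\Lambda^7/m'$ in Lemma 9, and we may take $m'=2n\Lambda^{42}$. This proves (a).

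For (b), run $B$ from any state on the first $t-1$ letters. By Theorem 1(e), this gives the true state, up to twins, except with probability $n^{-20}$. The label is a function of the last transition of $B$, so record it on that transition.

There are at most $sn$ transitions, and a transition of probability $p$ is missed with probability $(1-p)^m$. The expected mass of the missed transitions is therefore at most $sn/m$. For $m\ge\log^2n/\phi_{\min}$, whp none is missed. The recorded labels then name every recurrent state and all its successors. ∎

With $n\log^Cn$ examples, the least likely recurrent state occurs as a label with probability at most $n^{-\eta_s+o(1)}$. Part (a) nevertheless recovers its transitions in the core.

### 4.3 A Matching Lower Bound

**Theorem 4.** Fix $s\ge2$ and $\varepsilon>0$, and draw the start state from $\phi$. If $m\le n/5$ or $mt\le n^{1+\eta_s-\varepsilon}$, then every learner outputs an automaton isomorphic to the core with probability $o(1)$.

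*Proof.* Restrict attention to automata satisfying Lemmas 1 and 2 and Theorem 1. On these, replacing the stationary start by an independent uniform start reduces the probability of any event by a factor at most $\Lambda$.

Take a uniform start, and suppose that some walks from $q_0$ have been revealed. Fix an automaton $O$ with at most $n$ states and an integer $d\le n/4-1$. Consider the event that $q_0$ is recurrent, $B\cong O$, and at least $d$ recurrent states are still undiscovered. We claim that it has conditional probability at most

$$n(8/n)^d. \tag{8}$$

Choose the image of $q_0$ in $O$, in at most $n$ ways. Reveal the remaining transitions out of discovered states one at a time. The image of each state is determined by the path that discovered it.

At the first moment of this process when at least $n/4$ states are discovered, at least $d$ recurrent states remain. Each of them has $s\ge2$ outgoing transitions and is discovered only once, so at least $d$ returns follow. A return is uniform over the discovered states, and at most two of those have the required image. This proves (8).

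Suppose that $m\le n/5$. Once the strings and the learner's coins are fixed, there are at most $n^m$ possible outputs. Apply (8) to each, with nothing revealed and $d=\lfloor n/4\rfloor-1$. The success probability is at most $\Lambda n^{m+1}(8/n)^d+o(1)=o(1)$.

Suppose instead that $mt\le n^{1+\eta_s-\varepsilon}$. A predecessor of a state $q$ has stationary probability at most $s\phi(q)$. Going backwards from the least likely state gives three recurrent states of probability at most $s^2\phi_{\min}$ each.

With a stationary start, the examples visit any of these three with probability $O(mt\,\phi_{\min})=o(1)$. Reveal all their trajectories and the learner's coins, which determines the output. By (8) with $d=3$, the success probability is at most $\Lambda n(8/n)^3+o(1)=o(1)$. ∎

## 5 Discussion

For a fixed alphabet and $t\ge\log^Cn$, recovering the core of a random DFA for every start state takes $(n+n^{1+\eta_s}/t)\,n^{o(1)}$ examples, and this is attainable in polynomial time. The algorithm bypasses the full-rank assumption of [3]. It does not settle that assumption or the conjectured bound on the pseudoinverse.

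The result is asymptotic. We have not optimized the logarithmic factors, and the proof gives an exponent $C$ of order $10^4$. It would be interesting to know whether $O(n)$ long examples suffice for an efficient learner.

Two extensions remain. Lemma 7 uses the fact that relabeling edges leaves the stationary distribution unchanged, so biased letters need another argument. With accept/reject labels, the correlations of Section 4.1 are not directly observable, and our method does not determine the best exponent for the problem solved in [5].
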